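\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cm}{c_{\max}}

\title{The Limits of Choice: Sharp Regret Bounds and Inapproximability for Patient--Provider Menus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A health system that rematches patients to providers can assign them directly or let them choose from menus, and it must decide using noisy preference estimates. Raman and Wiberg showed that the best menu is NP-hard to compute, and that direct assignment is minimax optimal up to a constant factor when patients outnumber slots by a fixed ratio. We sharpen both findings. Consider $N$ patients, total capacity $C$, utilities in $[0,1]$, and unbiased errors of size at most $\eps\le 1/2$ that may be correlated and may affect the exit option. We prove that the minimax regret is $\eps\min\{N,2C\}$ up to an additive $(2k+3)\eps\cm$, where $k$ is the menu budget and $\cm$ is the largest capacity. For every budget, the additive term is at most $3\eps\cm$ when $\eps\le1/3$, and it is zero when $\eps\le 1/6$ and $\cm\le N/2$. Direct assignment guarantees this value. In contrast, with $\eps=1/2$, unrestricted menus, and a uniformly random response order, offering every provider is minimax optimal up to $O(\cm)$. We also show that, unless $\mathrm P=\mathrm{NP}$, no constant approximation factor is achievable across all menu budgets, even for independent two-valued utilities. When a patient's utilities may be correlated, their distribution is listed explicitly, and $k$ is part of the input, the best achievable factor is $\Theta(N)$.
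\end{abstract}

\section{Introduction}
When a primary care provider leaves a practice, a whole panel of patients must be placed with colleagues who have few open slots. The health system can estimate which placements would suit each patient, but the patients know more. A menu lets a patient use that knowledge. It also lets her take a slot that someone else needs more.

\citet{RW} model this decision and study its limits. They measure regret against a benchmark that knows all preferences. For $N=\alpha C$ patients, total capacity $C$, and noise level $\eps<1/2$, they place the minimax regret between
\begin{equation}\label{eq:old}
\big(\eps\min\{1,\alpha-1\}-o(1)\big)C
\qquad\text{and}\qquad 2\eps\min\{N,C\}.
\end{equation}
The lower bound requires $\alpha>1$ and large capacities. The upper bound comes from Offer-One, which shows each patient at most one provider. The two sides differ by a factor of at least two, and the factor diverges as $\alpha\to1$. These bounds therefore leave open whether choice can halve worst-case regret in a congested market, or nearly remove it in a balanced one. Similarly, their NP-hardness theorem leaves open whether nearly optimal menus are easy to find.

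We first close the gap in \eqref{eq:old} whenever a single menu can reach only a vanishing share of the market. The minimax regret is then asymptotically $\eps\min\{N,2C\}$, for every ratio of patients to slots and every $\eps\le1/2$. This lowers the upper bound for $\alpha<2$ and at least doubles the lower bound for every $\alpha>1$. We then allow unrestricted menus. The same value holds at moderate noise, but at large noise the opposite policy, Offer-All, can have the better worst case. Finally, we turn to individual markets and show that good menus can be hard to find even when they exist.

The paper makes three contributions.
\begin{enumerate}
\item We determine the minimax regret to within $(2k+3)\eps\cm$ for all $\eps\le1/2$, where $k$ is the menu budget and $\cm$ is the largest capacity. We remove the dependence on $k$ for $\eps\le1/3$. For $\eps\le1/6$ we obtain equality in every finite market with $\cm\le N/2$ (Theorem~\ref{thm:main}).
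\item For unrestricted menus and a uniform response order, we determine the minimax regret at $\eps=1/2$ up to $O(\cm)$. At every smaller noise level, the better of Offer-One and Offer-All is within a factor $12/11$ of it, again up to $O(\cm)$ (Theorem~\ref{thm:all}).
\item Assuming $\mathrm P\ne\mathrm{NP}$, we rule out a constant approximation factor across menu budgets for independent utilities, and show that $\Theta(N)$ is the optimal factor for explicitly listed correlated utilities (Theorem~\ref{thm:approx}). In heavily over-subscribed markets, it is also NP-hard to tell almost zero regret from almost maximal regret (Theorem~\ref{thm:additive}).
\end{enumerate}

\section{Literature Review}
We draw on research in patient--provider matching, assortment optimization, and allocation without money.

\subsection{Patient--Provider Matching}
The model, the benchmark, and the Offer-One and Offer-All policies are those of \citet{RW}, the closest earlier work. The $2\eps C$ half of our upper bound is theirs. So is the idea of proving a lower bound in a market where noise never changes a patient's decision. We extend that idea to markets in which patients compete for several providers and the exit option is uncertain.

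\subsection{Assortment Optimization}
\citet{AFLS} prove strong inapproximability for revenue maximization under ranking-based choice. \citet{KPT} prove hardness for a principal who restricts the options of an agent with different interests. Here the platform maximizes the patients' own utility, so the conflict of interest arises only through capacity.

The nearest computational results are those of \citet{Lyft} on ride-hailing notifications. Their first-accept problem corresponds to menus of size one, unit capacities, and independent accept-or-reject decisions. They prove APX-hardness by a reduction from independent set, and give a $(1-1/e)$-approximation. We also start from independent set, and use longer menus to rule out every constant factor.

\subsection{Choice and Congestion in Matching Markets}
Under a uniform response order, Offer-All is random serial dictatorship. \citet{BCK} show that about half of the agents do at least as well under it as in any given matching. They prove tightness using a common ranking and a random benchmark. Our Offer-All bound is a weighted version of their argument, and our hidden-ranking market adapts their example to bounded, unbiased noise.

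For utilities in $[0,1]$, \citet{ASZ} prove a welfare guarantee of $\opt^2/(eN)$. Their impossibility result uses nearly indifferent agents who block others, a device that we also use. Multiplicative limits on ordinal mechanisms appear in \citet{FFZ} and, for random values, in \citet{CGH}. Our concern is the additive loss as a function of estimation error.

\section{Patient--Provider Matching Model}
We recall the model of \citet{RW}, writing the exit option as option $0$.

\subsection{Model Primitives}
\paragraph{Patients and Providers.}
There are $N$ patients and $M$ providers with integer capacities $c_j\ge1$. The exit option has unlimited capacity. Put
\[
C=\sum_jc_j,\qquad \cm=\max_jc_j,\qquad K=\min\{N,C\}.
\]
Patient $i$ has utility $\theta_{ij}\in[0,1]$ for option $j\in\{0,\dots,M\}$. An \emph{instance} at noise level $\eps$ is a distribution of $\theta$ for which the estimate $\hat\theta=\E\theta$ and the noise $\delta=\theta-\hat\theta$ satisfy $|\delta_{ij}|\le\eps$ for all $i,j$. No independence is assumed unless stated.

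\paragraph{Menus and Selection.}
A menu $\X$ offers each patient at most $k\ge1$ providers. Patients respond in an order $\sigma\sim\mathcal D$ that is independent of their preferences. Each takes her best option among exit and the offered providers with a free slot, with ties resolved by a fixed priority order. Let $V(\X)$ be the expected total utility, and let $V^*=\max_\X V(\X)$. A patient's \emph{gain} is her utility minus her exit utility.

\paragraph{Two Policies.}
Offer-One computes an optimal assignment for $\hat\theta$ and offers each patient only her assigned provider, if she has one. Offer-All requires $k=M$ and offers everything to everyone.

\subsection{Minimax Regret}
The benchmark $\opt(\theta)$ is the largest total utility of an assignment that respects capacities. A platform that knew $\theta$ could achieve it with menus of size one. The \emph{regret} of $\X$ is $\E\,\opt(\theta)-V(\X)$. For fixed $N$, capacities, $k$, $\mathcal D$, and $\eps$, define
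\[
R=\sup_{\text{instances}}\ \min_{\X}\ \big(\E\,\opt(\theta)-V(\X)\big).
\]
A lower bound on $R$ applies even to randomized algorithms that know the distribution of $\theta$. Our upper bounds use policies that need only $\hat\theta$. The results therefore describe the minimax regret under either kind of knowledge.

\section{Limits and Value of Patient Choice}
We first determine $R$, then explain why choice fails in the hardest markets, and finally identify a regime in which choice improves the worst case. Throughout, $0<\eps\le1/2$ and
\[
\Lambda=\eps\min\{N,2C\}.
\]

\subsection{Offer-One: The Sharp Minimax Constant}

\begin{theorem}[Minimax Regret of Menu Design]\label{thm:main}
For any $N$, capacities, budget $k$, and order distribution, Offer-One has regret at most $\Lambda$ on every instance. Conversely:
\begin{enumerate}[label=(\alph*)]
\item $R\ge\Lambda-(2k+3)\eps\cm$.
\item $R\ge\Lambda-3\eps\cm$ if $\eps\le1/3$ or $N\le C$.
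\item $R=\Lambda$ if $\eps\le1/6$ and $\cm\le N/2$. The same holds, for arbitrary capacities, if $N\ge2C$ and $\eps\le(1-C/N)/2$.
\end{enumerate}
\end{theorem}

In particular, if $N=\alpha C$ for a fixed $\alpha>0$ and $k\cm=o(C)$, then
\[
R=(1-o(1))\,\eps\min\{\alpha,2\}\,C.
\]
The formula can be read as $\Lambda=\eps K+\eps\min\{K,N-K\}$. The benchmark earns the first term by giving each matched patient a provider with favorable noise. It earns the second by leaving unmatched those whose exit noise is favorable.

We prove part (a) by giving some patients one valuable provider whose identity is random, so that a short menu almost always misses it. Parts (b) and (c) must defeat menus of any length and need a different argument, which we describe next. Full proofs are in Appendix~\ref{app:minimax}.

\subsection{When Choices Carry No Information}
A patient's selection depends only on how she ranks her options. If all patients share a ranking, no menu can discover who benefits most from a slot.

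\begin{lemma}[Uninformative Rankings]\label{lem:rank}
Let $\theta_{ij}=f_j(\omega,\tau_i)$, where the types $\tau_i$ are identically distributed and the vector $\tau$ is independent of $\omega$. Suppose that all patients choose by one strict ranking, which is consistent with their utilities and depends only on $\omega$. Suppose also that a fixed set $J$ of providers is ranked above exit and the rest below. Let $s$ be any random assignment that fills every provider in $J$ and sends all other patients to exit. Then every menu has regret at least $\E\sum_i\delta_{i,s_i}$.
\end{lemma}
\begin{proof}
Given $\omega$ and $\sigma$, the allocation is determined, and every patient's conditional expected utility for option $j$ is $g_j=\E[f_j(\omega,\tau_1)\mid\omega]$. We have $g_j\ge g_0$ on $J$ and $g_j\le g_0$ elsewhere. Conditional expected welfare is therefore at most $Ng_0+\sum_{j\in J}c_j(g_j-g_0)$. Averaging over $\omega$ gives $V(\X)\le\sum_i\hat\theta_{i,s_i}$, where the right side is the same for every realization of $s$. Finally, $\opt(\theta)\ge\sum_i\theta_{i,s_i}$.
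\end{proof}

The simplest application makes all providers interchangeable. It already exceeds the lower bound in \eqref{eq:old} for every $\alpha>1$ and $\eps<1/2$, with no asymptotics.

\begin{proposition}[Over-Subscribed Markets]\label{prop:over}
If $N=\alpha C$ with $\alpha>1$, then $R\ge C\min\{2\eps,\ 2\eps(\alpha-1),\ 1-1/\alpha\}$.
\end{proposition}

Balanced markets require competition across providers. We arrange the providers on a line and give each patient a private threshold along it. A shared coin decides which end of the line everyone prefers, which makes the estimates unbiased.

\begin{proposition}[Hidden Common Ranking]\label{prop:hidden}
In every market, $R\ge\min\{\Lambda,\ K-(1-\eps)K^2/N\}-3\eps\cm$.
\end{proposition}

These constructions use uncertain exit utilities and correlated noise. The next result shows that the first feature accounts for the second term of $\Lambda$, and that the second feature is inessential when noise is small.

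\begin{proposition}[Restricted Noise]\label{prop:restricted}
The following hold for every $k$ and $\mathcal D$.
\begin{enumerate}[label=(\alph*)]
\item Over instances with known exit utilities, the minimax regret lies between $\eps K-3\eps\cm$ and $\eps K$.
\item Suppose $N\ge C$, capacities are equal, and $\eps<1/(2M+2)$. There is an instance with all $\delta_{ij}$ independent and uniform on $\{-\eps,\eps\}$ in which every menu has regret at least $\Lambda-\eps\big(2^{1-M}C+2\sqrt{MN}\big)$.
\end{enumerate}
\end{proposition}

\subsection{The Value of Choice under Large Noise}
The second term in Proposition~\ref{prop:hidden} binds only when $\eps>1/3$. At sufficiently large noise, the optimal policy does change.

\begin{theorem}[Offer-All under Large Noise]\label{thm:all}
Let $k=M$, let $\mathcal D$ be uniform, and put $\Gamma=K-K^2/(2N)$.
\begin{enumerate}[label=(\alph*)]
\item Offer-All has regret at most $\Gamma+\frac12$ on every instance.
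\item If $\eps=1/2$, then $R\ge\Gamma-\frac32\cm$.
\item For every $\eps\le1/2$, we have $\frac{11}{12}\min\{\Lambda,\Gamma\}-3\eps\cm\le R\le\min\{\Lambda,\Gamma+\frac12\}$.
\end{enumerate}
\end{theorem}

The proof bounds the chance that a patient's benchmark slot is gone when she responds (Appendix~\ref{app:all}). As an illustration, take $N=2C$ and unit capacities. Offer-One has worst-case regret $2\eps C-O(1)$ by Theorem~\ref{thm:main}(a) with $k=1$, whereas Offer-All loses at most $3C/4+1/2$. For $\eps>3/8$ and large $C$, Offer-One is thus not minimax optimal. The constant $1/3$ in Theorem~\ref{thm:main}(b) cannot be raised above $3/8$.

\section{Computational Limits of Menu Design}
A platform may hope to do much better in its own market than in the worst case. We now ask whether it can find the menus that would do so. In this section the response order is uniform, and $\eps\in(0,1/2]$ is any fixed rational. A \emph{$g$-approximation} is a polynomial-time algorithm that returns a menu with $V(\X)\ge V^*/g$.

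\subsection{Approximating the Best Menu}

\begin{theorem}[Inapproximability of Menu Optimization]\label{thm:approx}
Assume $\mathrm P\ne\mathrm{NP}$.
\begin{enumerate}[label=(\alph*)]
\item For every constant $g$ there is a constant budget $k$ for which no $g$-approximation exists. This holds with unit capacities, known exit utilities, and mutually independent utilities that each take at most two values.
\item Suppose that patients are independent, the finite distribution of each patient's utility vector is listed explicitly, and $k$ is part of the input. Then there is an $eN/(e-1)$-approximation but no $N/7$-approximation, even for identically distributed patients.
\end{enumerate}
\end{theorem}

Both reductions use one scarce slot that is occasionally very valuable. It can be offered widely only if patients who value it little are diverted to backups. For part (a), each patient has a chain of increasingly reliable backups, chosen so that sharing even one of them is costly. Good menus then correspond to independent sets. The proofs are in Appendix~\ref{app:hard}.

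\subsection{Approximating the Best Regret}
Computation is also an obstacle on the additive scale of Theorem~\ref{thm:main}.

\begin{theorem}[Hardness of Recognizing Low Regret]\label{thm:additive}
Fix a rational $\alpha>1$ and $0<\eta<(1-1/\alpha)/2$. Consider markets with $N=\alpha C$, $k=M$, and independent patients whose utility vectors have explicitly listed distributions. It is NP-hard to distinguish markets in which some menu has regret at most $\eta\Lambda$ from those in which every menu has regret at least $(1-1/\alpha-\eta)\Lambda$.
\end{theorem}

We reduce from Label Cover (Appendix~\ref{app:additive}). The least regret of a menu always lies in $[0,\Lambda]$, so the gap approaches the largest possible one as $\alpha$ grows.

\section{Discussion}
The results suggest two lessons for designing rematching systems.

\textbf{Insight \#1: Rankings alone do not remove the cost of estimation error.}
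The proof of Lemma~\ref{lem:rank} applies to any allocation rule that learns only the patients' rankings. Under the conditions of Theorem~\ref{thm:main}(c), neither adaptive menus nor full preference lists improve on Offer-One in the worst case.

\textbf{Insight \#2: Estimating the exit option matters under congestion.}
When $N\ge2C$ and $k\cm=o(C)$, knowing each patient's cost of remaining unmatched halves the minimax regret, from about $2\eps C$ to about $\eps C$.

\paragraph{Limitations:}
We do not determine the sharp constant for long menus when $1/3<\eps<1/2$ and $\max\{K,N-K\}/N<\eps/(1-\eps)$. For $k=M$ and a uniform order, Theorem~\ref{thm:all} leaves a factor of at most $12/11$ there. The bounds with an additive $\cm$ term are informative only when individual providers are small relative to the market. Our reductions use a growing number of providers, so they do not subsume the two-provider case of \citet{RW}.

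\section{Conclusion}
With short menus and small providers, the worst-case cost of preference uncertainty is asymptotically $\eps\min\{N,2C\}$, and direct assignment achieves it. Unrestricted choice can lower this cost when noise is large. Tailored menus may do far better in particular markets, but efficient algorithms with constant-factor guarantees will need further restrictions on preferences or menu size.

\begin{thebibliography}{99}
\bibitem[Adamczyk et~al.(2014)]{ASZ} M.~Adamczyk, P.~Sankowski, Q.~Zhang. 2014. Efficiency of truthful and symmetric mechanisms in one-sided matching. arXiv:1407.3957.
\bibitem[Alon et~al.(1995)]{AFWZ} N.~Alon, U.~Feige, A.~Wigderson, D.~Zuckerman. 1995. Derandomized graph products. \emph{Computational Complexity} 5(1).
\bibitem[Aouad et~al.(2018)]{AFLS} A.~Aouad, V.~Farias, R.~Levi, D.~Segev. 2018. The approximability of assortment optimization under ranking preferences. \emph{Operations Research} 66(6).
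\bibitem[Arora et~al.(1998)]{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, M.~Szegedy. 1998. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM} 45(3).
\bibitem[Bhalgat et~al.(2011)]{BCK} A.~Bhalgat, D.~Chakrabarty, S.~Khanna. 2011. Social welfare in one-sided matching markets without money. arXiv:1104.2964.
\bibitem[Caragiannis et~al.(2026)]{CGH} I.~Caragiannis, V.~Gkatzelis, S.~Homrighausen. 2026. The distortion of prior-independent $b$-matching mechanisms. arXiv:2602.11404.
\bibitem[Ekbatani et~al.(2026)]{Lyft} F.~Ekbatani, R.~Niazadeh, S.~Penumatsa, et~al. 2026. Non-exclusive notifications for ride-hailing at Lyft I: Single-cycle approximation algorithms. arXiv:2603.21533.
\bibitem[Feige(1998)]{Feige} U.~Feige. 1998. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM} 45(4).
\bibitem[Filos-Ratsikas et~al.(2014)]{FFZ} A.~Filos-Ratsikas, S.~K.~S.~Frederiksen, J.~Zhang. 2014. Social welfare in one-sided matchings: Random priority and beyond. arXiv:1403.1508.
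\bibitem[Khodabakhsh et~al.(2024)]{KPT} A.~Khodabakhsh, E.~Pountourakis, S.~Taggart. 2024. Simple delegated choice. arXiv:2406.16343.
\bibitem[Nemhauser et~al.(1978)]{NWF} G.~Nemhauser, L.~Wolsey, M.~Fisher. 1978. An analysis of approximations for maximizing submodular set functions I. \emph{Mathematical Programming} 14.
\bibitem[Raman and Wiberg(2025)]{RW} N.~Raman, H.~Wiberg. 2025. Matching with choice: Menu design for patient--provider assignment. arXiv:2502.10353.
\bibitem[Raz(1998)]{Raz} R.~Raz. 1998. A parallel repetition theorem. \emph{SIAM Journal on Computing} 27(3).
\end{thebibliography}

\appendix

\section{Minimax Regret Proofs}\label{app:minimax}

\subsection{Upper Bound}\label{app:upper}
Under Offer-One, each patient finds her assigned option available, so $V(\X^{\mathrm{One}})\ge\opt(\hat\theta)$. Let $s$ be an optimal assignment for $\theta$. Then $\opt(\theta)\le\opt(\hat\theta)+\sum_i\delta_{i,s_i}$, so the regret is at most $\E\sum_i\delta_{i,s_i}\le\eps N$. Moreover,
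\[
\sum_i\delta_{i,s_i}=\sum_i\delta_{i0}+\sum_{i:\,s_i\ne0}(\delta_{i,s_i}-\delta_{i0}).
\]
The first sum on the right has mean zero, and the second is at most $2\eps K$. Hence the regret is at most $\Lambda$. If exit utilities are known, the second sum is at most $\eps K$. \qed

\subsection{Preliminaries for the Lower Bounds}
Our constructions contain ties, which the next lemma lets us resolve as we wish.

\begin{lemma}[Tie-Breaking]\label{lem:ties}
Equip an instance with possibly random strict rankings consistent with the utilities. For every $\gamma\in(0,1)$ there is an instance without ties, at the same noise level, in which the regret of each menu is within $2\gamma N$ of its regret under those rankings.
\end{lemma}
\begin{proof}
Let $r_{ij}\in\{0,\dots,M\}$ count the options that $i$ ranks below $j$, and put $\theta'_{ij}=(1-\gamma)\theta_{ij}+\gamma\eps r_{ij}/M$. These utilities lie in $[0,1]$ and strictly induce the given rankings. They deviate from their means by at most $(1-\gamma)\eps+\gamma\eps=\eps$. Each entry moves by at most $\gamma$, so $V(\X)$ and $\opt$ each move by at most $\gamma N$.
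\end{proof}

Since $R$ is a supremum, we may let $\gamma\to0$. For $p\in[0,1]$, define
\[
u_p=\frac{\eps}{\max\{p,1-p\}},\qquad H_p=\eps+(1-p)u_p.
\]
Both lie in $[\eps,2\eps]\subseteq[0,1]$, and
\begin{equation}\label{eq:id}
\max\{p,1-p\}\,u_p=\eps,\qquad p(1-p)u_p=\eps\min\{p,1-p\},\qquad pH_p=\eps\min\{1,2p\}.
\end{equation}

Two constructions share the following \emph{random targets}. The bounds they prove are trivial if $\cm>N$, so assume $\cm\le N$. Let $J$ be the longest prefix of providers whose total capacity $m$ is at most $N$, and put $p=m/N$. Thus $m=C$ if $C\le N$, and $m>N-\cm$ otherwise. Assign types uniformly at random, subject to exactly $c_j$ patients having type $j$ for each $j\in J$. These patients are \emph{active}, and the other $N-m$ are \emph{passive}. Providers outside $J$ have utility zero and are ranked below exit.

\subsection{Short Menus}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
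Use random targets. An active patient of type $j$ values provider $j$ at $H_p$ and every other option at zero. A passive patient values exit and every provider in $J$ at $u_p$.

The exit mean is $(1-p)u_p$, and the mean of provider $j\in J$ is $(1-p)u_p+H_pc_j/N$. By \eqref{eq:id}, upward deviations are at most $\eps$. Downward deviations are at most the mean, hence at most $\eps(1+2\cm/N)$. Multiplying all utilities by $\kappa=(1+2\cm/N)^{-1}$ gives an instance at noise level $\eps$.

Before scaling, the optimal gain is $mH_p=\eps\min\{N,2m\}$. A patient can gain only if her menu contains her type, which has probability at most $k\cm/N$. Every menu thus has expected gain at most $2\eps k\cm$. Since $1-2\cm/N\le\kappa\le1$, the regret after scaling is at least
\[
\eps\min\{N,2m\}-2\eps\cm-2\eps k\cm .
\]
The claim follows from $\min\{N,2m\}\ge\min\{N,2C\}-\cm$.
\end{proof}

\subsection{Menus of Any Length}
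\begin{proof}[Proof of Proposition~\ref{prop:over}]
Put $p=C/N$ and $h=\min\{1,2u_p\}$. A uniformly random set of $C$ patients values every provider at $h$ and exit at zero. The others value every option at $h/2$. Everyone ranks the providers by index and ranks exit last.

The provider mean is $(1+p)h/2$ and the exit mean is $(1-p)h/2$. Every deviation has size $ph/2$ or $(1-p)h/2$, which is at most $\eps$. Apply Lemma~\ref{lem:rank} to an assignment that matches the $C$ selected patients. The regret is at least
\[
C(1-p)\frac h2+(N-C)p\,\frac h2=Np(1-p)h=\min\big\{C(1-p),\ 2\eps\min\{C,N-C\}\big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
Use random targets and an independent uniform sign $\omega$. Put $u=\min\{1-\eps,u_p\}\in[\eps,1-\eps]$. Passive patients value exit and every provider in $J$ at $u$. An active patient of type $t$ has
\[
\theta_{i0}=0,\qquad\theta_{ij}=u+\eps\,\omega\operatorname{sgn}(t-j)\quad(j\in J).
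\]
All utilities lie in $[0,1]$. Providers in $J$ have mean $u$. The exit mean is $(1-p)u$, and exit deviations are $pu$ or $-(1-p)u$. All noise is therefore at most $\eps$ in size. Everyone ranks $J$ in increasing order of index if $\omega=1$, and in decreasing order otherwise, followed by exit. This ranking is consistent with every patient's utilities, so Lemma~\ref{lem:rank} applies.

List the $m$ slots of $J$ from most to least preferred. List the active patients so that the type of the $\ell$th patient is the owner of slot $\ell$. For $\ell>\cm$, give patient $\ell$ slot $\ell-\cm$. Its owner is ranked strictly ahead of her type, so her noise is $+\eps$. Give the remaining active patients, at most $\cm$ of them, the remaining slots. Passive patients exit, with noise $pu$ each. The total noise is at least
\[
\eps m-2\eps\cm+Np(1-p)u
=\min\Big\{\eps\min\{N,2m\},\ m-(1-\eps)\frac{m^2}{N}\Big\}-2\eps\cm ,
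\]
by \eqref{eq:id}. If $C\le N$, then $m=K$ and we are done. If $C>N$, the left side is at least $\eps N-3\eps\cm$, which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
With $p=K/N$,
\[
\Lambda=\eps K+N\eps\min\{p,1-p\},\qquad K-(1-\eps)K^2/N=\eps K+N(1-\eps)p(1-p).
\]
The second quantity is at least the first whenever $(1-\eps)\max\{p,1-p\}\ge\eps$. This holds if $\eps\le1/3$ or $p=1$. Apply Proposition~\ref{prop:hidden}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The second case follows from Proposition~\ref{prop:over}. For the first, we form three tiers. Tier $0$ is exit. Tier $1$ is the longest prefix of providers with total capacity $n_1\le N/2$. Tier $2$ is the next provider, with capacity $n_2$, or is empty if none remains. Put $n_0=N-n_1-n_2\ge0$ and $p_\ell=n_\ell/N$. Providers outside the tiers have utility zero and are ranked last.

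Assign types uniformly at random, with exactly $n_\ell$ patients of type $\ell$. For an option $j$ in tier $\ell$, set
\[
\theta_{ij}=(2\ell+1)\eps+u_{p_\ell}\big(\mathbf 1\{\tau_i=\ell\}-p_\ell\big).
\]
The second term has mean zero and size at most $\eps$. Thus $\theta_{ij}\in[2\ell\eps,(2\ell+2)\eps]\subseteq[0,1]$, and one fixed ranking by decreasing tier is consistent with all utilities. Assigning each patient to the tier of her type, Lemma~\ref{lem:rank} and \eqref{eq:id} give
\[
R\ge\sum_{\ell=0}^2 n_\ell(1-p_\ell)u_{p_\ell}=\eps\sum_{\ell=0}^2\min\{n_\ell,N-n_\ell\}.
\]
If $C\le N/2$, then $(n_0,n_1,n_2)=(N-C,C,0)$ and the bound is $2\eps C$. Otherwise $n_1+n_2>N/2$, so every $n_\ell\le N/2$ and the bound is $\eps N$.
\end{proof}

\subsection{Restricted Noise}
\begin{proof}[Proof of Proposition~\ref{prop:restricted}]
For (a), the upper bound is in Appendix~\ref{app:upper}. For the lower bound, take $J$ and $m$ as in the random targets. Run the construction of Proposition~\ref{prop:hidden} on a fixed set of $m$ patients, all of them active. The other patients value everything at zero and rank exit first. Each patient's exit utility and exit rank are deterministic, so exit remains known after Lemma~\ref{lem:ties}. The regret is at least $\eps m-2\eps\cm\ge\eps K-3\eps\cm$.

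For (b), put $\hat\theta_{ij}=(2j+1)/(2M+2)$ for $0\le j\le M$. Utilities lie in $[0,1]$ and strictly increase in $j$. Lemma~\ref{lem:rank} applies with the noise rows as types, so it suffices to construct an assignment.

Send the $n=N-C$ patients with the largest exit noise to exit. If $B\sim\mathrm{Bin}(N,1/2)$ counts the positive exit noises, their total noise is $\eps(2\min\{B,n\}-n)$. Since $\E|B-N/2|\le\sqrt N/2$, its mean is at least $\eps(\min\{C,N-C\}-\sqrt N)$.

Tentatively give each remaining patient a uniformly random maximizer of her provider noise. This contributes $\eps(1-2^{1-M})C$ in expectation. Each load is $\mathrm{Bin}(C,1/M)$, so the expected total overflow is at most $M\cdot\frac12\sqrt{C/M}$. Moving an overflowing patient to a vacant slot costs at most $2\eps$. The expected total noise is thus at least $\Lambda-\eps(2^{1-M}C+\sqrt N+\sqrt{MC})$.
\end{proof}

\section{Offer-All Proofs}\label{app:all}
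\begin{proof}[Proof of Theorem~\ref{thm:all}]
\textbf{Part (a).} We follow the insertion argument of \citet{BCK}. Split each provider into unit slots, which every patient ranks consecutively in a fixed order. For a sequence $S$ of patients, let $T(S)$ be the set of slots they take. Inserting one patient anywhere in $S$ can only enlarge $T(S)$. Indeed, the inclusion holds just after the insertion. It persists at each later step, because a patient's original choice is either already taken or still her best available option.

Fix $\theta$ and an optimal assignment. Each matched patient $i$ has a distinct slot $o_i$ and a gain $w_i\in[0,1]$. Put $W=\sum_iw_i\le K$. Fix $t\in\{1,\dots,N\}$, and let $S_i$ consist of the first $t-1$ patients in $\sigma$ other than $i$. This sequence is independent of the position of $i$, and $(\sigma_1,\dots,\sigma_t)$ is obtained from it by one insertion. Therefore
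\[
\Pr[o_i\text{ is taken before step }t\mid\sigma_t=i]=\Pr[o_i\in T(S_i)]\le\Pr[o_i\in T(\sigma_1,\dots,\sigma_t)].
\]
The right side sums to at most $t$ over the matched patients. Patient $i$ gains at least $w_i$ if $o_i$ is free, and no gain is negative. The expected gain at step $t$ is therefore at least $(W-t)_+/N$.

The function $W\mapsto\sum_{t\ge1}(W-t)_+$ linearly interpolates the convex function $W(W-1)/2$ between integers, so it lies above it. The regret is at most $W-W(W-1)/(2N)$. This expression increases on $[0,N]$, and at $W=K$ it is at most $\Gamma+1/2$.

\textbf{Part (b).} At $\eps=1/2$ we have $\Gamma\le\min\{N/2,C\}=\Lambda$. Apply Proposition~\ref{prop:hidden}.

\textbf{Part (c).} The upper bound combines (a) with Theorem~\ref{thm:main}. For the lower bound, put $p=K/N$, $a=\min\{1,2p\}$, and $\phi(x)=p(1-p)+xp^2$. Let $\eps_0=(p-p^2/2)/a$, so that $\min\{\Lambda,\Gamma\}=Na\min\{\eps,\eps_0\}$. By Proposition~\ref{prop:hidden}, it suffices to show that $\phi(\eps)\ge\frac{11}{12}a\min\{\eps,\eps_0\}$. Since $\phi(x)$ is increasing and $\phi(x)/x$ is nonincreasing,
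\[
\frac{\phi(\eps)}{a\min\{\eps,\eps_0\}}\ge\frac{\phi(\eps_0)}{a\eps_0}=1-\frac{(1-2\eps_0)p}{2-p}.
\]
For $p\le1/2$, the last fraction is $p^2/(4-2p)\le1/12$. For $p\ge1/2$, it is $p(1-p)\cdot\frac{1-p}{2-p}\le\frac14\cdot\frac13$.
\end{proof}

\section{Computational Limit Proofs}\label{app:hard}
In the first two reductions, utilities lie in $[0,1]$. Multiplying them by $\eps$ gives noise level $\eps$ without changing approximation ratios.

\subsection{Independent Utilities}
\begin{proof}[Proof of Theorem~\ref{thm:approx}(a)]
For every constant $g$ there is a constant $d$ such that, unless $\mathrm P=\mathrm{NP}$, maximum independent set has no polynomial-time $3g$-approximation on graphs of maximum degree $d$ \citep{AFWZ}. Take such a graph, with $n$ vertices and independence number $\iota\ge n/(d+1)$.

\textbf{Construction.} Greedily compute a proper edge coloring with colors $0,\dots,r-1$, where $r=2d$, and set $k=r+1$. Patients are vertices. Create one provider for each edge, one for each pair of a vertex and a color missing at it, and one more called the \emph{prize}. All capacities are one. Each patient thus has one \emph{backup} of each color, and two patients share a backup exactly when they are adjacent.

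Let $\rho$ be the largest power of $1/2$ for which $F=\rho^{2^r-1}\le1/(4n)$. Then $\rho\le1/2$, $\rho\to0$ as $n\to\infty$, and $1/F=O_d(n)$. Put $q_a=\rho^{2^a}$, so that
\[
\prod_{a=0}^{r-1}q_a=F,\qquad\prod_{a'<a}q_{a'}=q_a/\rho .
\]
Let $h=1/(4n)$ and $\gamma=h/((r+2)n)$. Each patient has the following utilities, all independent:
\begin{itemize}
\item exit is worth $\gamma$;
\item the prize is worth $1$ with probability $h$, and $2\gamma$ otherwise;
\item her backup of color $a$ is worth zero with probability $q_a$, in which case she \emph{rejects} it, and $(r+2-a)\gamma\ge3\gamma$ otherwise;
\item every other provider is worth zero.
\end{itemize}
Say that a patient \emph{wins} if she takes the prize and values it at $1$. If $\psi(\X)$ is the probability that someone wins, then $\psi(\X)\le V(\X)\le\psi(\X)+h$.

\textbf{From independent sets to menus.} Offer each member of a maximum independent set the prize and all her backups, and offer the others nothing. A member wins if she values the prize at $1$, no other member does, and no other member rejects all her backups. This has probability at least $h(1-nh-nF)\ge h/2$. Hence $V^*\ge h\iota/2$.

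\textbf{From menus to independent sets.} Given $\X$, let $T$ be the set of patients offered the prize. A \emph{defect} is either one patient of $T$ who is not offered all her backups, or two adjacent patients of $T$ who are both offered all of theirs. Greedily choose a maximal family of disjoint defects, and let $b$ be its size. The rest of $T$ is an independent set $I$.

Generate the order from independent uniform arrival times in $[0,1]$. We claim that for each defect and each $t\in[0,1]$, there is an event of probability at least $Ft^2/(4\rho)$ on which the prize is gone by time $t$. The event depends only on the utilities and arrival times of the defect's members.

For a single patient missing color $a$, require that she arrive by time $t$ and reject all her other backups. This has probability $tF/q_a\ge tF/\rho$, and she then takes the prize if it is free.

For a pair $v,v'$ sharing color $a$, require three things: $v'$ arrives before $v$ and both arrive by time $t$; $v'$ rejects all colors below $a$ but not $a$; and $v$ rejects all colors other than $a$. The probability is
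\[
\frac{t^2}{2}\cdot\frac{q_a}{\rho}(1-q_a)\cdot\frac F{q_a}\ge\frac{Ft^2}{4\rho}.
\]
After $v'$ responds, either the prize or the shared backup is gone. So $v$ takes the prize if it is still free. This proves the claim.

Suppose $b\ge2$. Any patient lies outside at least $b-1$ of the chosen defects. Their events are independent of each other and of her own utilities and arrival time. She therefore wins with probability at most
\[
h\int_0^\infty e^{-(b-1)Ft^2/(4\rho)}\,dt=h\sqrt{\frac{\pi\rho}{(b-1)F}}\le3h\sqrt{\frac{\rho}{bF}} .
\]
The defects have at most $2b$ members, $b\le n$, and every patient wins with probability at most $h$. Including the case $b\le1$, we obtain
\[
V(\X)\le h\big(|I|+3+6\sqrt{n\rho/F}\big)=h\big(|I|+o(n)\big).
\]
If $V(\X)\ge V^*/g$, then $|I|\ge\iota/(2g)-o(n)\ge\iota/(3g)$ for all large $n$. Smaller graphs can be solved exactly, so this gives a $3g$-approximation for independent set.
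\end{proof}

\subsection{The Linear Threshold}
\begin{proof}[Proof of Theorem~\ref{thm:approx}(b)]
\textbf{Algorithm.} The function $f_i(S)=\E\max_{j\in S\cup\{0\}}\theta_{ij}$ is nonnegative, monotone, and submodular. The greedy algorithm maximizes it over $|S|\le k$ within a factor $1-1/e$ \citep{NWF}. Offer the patient with the best greedy value her greedy set, and offer the others nothing. Since $V^*\le N\max_i\max_{|S|\le k}f_i(S)$, this is an $eN/(e-1)$-approximation.

\textbf{Hardness.} Given a set system and an integer $k'$, it is NP-hard to distinguish whether some $k'$ sets cover all elements or any $k'$ sets cover at most two thirds of them \citep{Feige}. Create a prize of capacity one and a backup of capacity $N$ for each set. Put $N=\max\{M,7\}$, $k=k'+1$, and $\gamma=1/(3N^2)$. Exit is worth $\gamma$.

With probability $1/N$, a patient values the prize at $1$ and all backups at zero. Otherwise she draws a uniform element. She then values the prize at $2\gamma$, the backups containing her element at $3\gamma$, and the other backups at zero.

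If a full cover exists, offering it and the prize to everyone gives $V^*\ge1-(1-1/N)^N>4/7$. Now consider a menu in which every patient offered the prize has backups covering at most two thirds of the elements. Such a patient, on finding the prize free, takes it with conditional probability at least $1/3$. The expected number of these patients who find it free is therefore at most $3$. Hence $V(\X)\le3/N+3\gamma N=4/N$.

When a full cover exists, an $N/7$-approximation returns a menu with $V(\X)>4/N$. That menu must exhibit at most $k'$ sets covering more than two thirds of the elements, which distinguishes the two cases.
\end{proof}

\subsection{Hardness of Recognizing Low Regret}\label{app:additive}
A Label Cover instance is a bipartite graph $(U,W,E)$, regular on the $U$ side, with maps $\pi_e:\Sigma\to\Sigma'$. A labeling $\ell$ satisfies $e=(v,w)$ if $\pi_e(\ell(v))=\ell(w)$. For every $s>0$ there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most an $s$ fraction of the edges \citep{ALMSS,Raz,Feige}.

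Fix a rational $\rho\in(0,1)$, and put $s=\rho^3/4$ and $r=\lceil2/\rho^3\rceil$. Define a random set $Z\subseteq U\times\Sigma$ as follows. Let $w$ be the $W$-endpoint of a uniform edge. Draw $r$ independent uniform edges $e_a=(v_a,w)$ at $w$. Independently, form $T\subseteq\Sigma'$ by including each label independently with probability $\rho$. Set
\[
Z=\{(v_a,x):1\le a\le r,\ \pi_{e_a}(x)\in T\}.
\]
This distribution can be listed in polynomial time. For $A\subseteq U\times\Sigma$, let $\beta(A)$ be the fraction of vertices of $U$ that appear in $A$, and let $\zeta(A)=\Pr[Z\cap A\ne\emptyset]$.

\begin{lemma}[Coverage Gap]\label{lem:gap}
If $\ell$ satisfies every edge, then $A=\{(v,\ell(v)):v\in U\}$ has $\zeta(A)=\rho$. If every labeling satisfies at most an $s$ fraction of the edges, then $\zeta(A)\ge\beta(A)-2\rho$ for all $A$.
\end{lemma}
\begin{proof}
In the first case, $Z$ meets $A$ exactly when $\ell(w)\in T$.

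In the second case, choose one pair $(v,\ell(v))\in A$ for each vertex appearing in $A$. Given $w$, let $x_y$ be the fraction of edges $e=(v,w)$ at $w$ for which $v$ appears in $A$ and $\pi_e(\ell(v))=y$. Put $b_w=\sum_yx_y$ and $s_w=\max_yx_y$. Regularity gives $\E b_w=\beta(A)$. Labeling each $w$ by a maximizing $y$ shows that $\E s_w\le s$.

Given $w$ and $T$, the set $Z$ misses $A$ with probability at most $(1-f)^r$, where $f=\sum_{y\in T}x_y$. Given $w$, the variable $f$ has mean $\rho b_w$ and variance at most $\rho s_wb_w$. If $b_w\ge\rho$, Chebyshev's inequality gives $\Pr[f<\rho b_w/2\mid w]\le4s_w/\rho^2$. Outside that event, $(1-f)^r\le e^{-r\rho^2/2}\le e^{-1/\rho}\le\rho$. Thus
\[
\Pr[Z\cap A\ne\emptyset\mid w]\ge b_w-\rho-4s_w/\rho^2 .
\]
This inequality is trivial if $b_w<\rho$. Averaging over $w$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
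\textbf{Construction.} Choose $\rho\le\eta/(\alpha+5)$ and an integer $c\ge\rho^{-2}$ with $\alpha c$ integral. By taking disjoint copies, assume $n=|U|\ge2/\rho$. Identify $\Sigma$ with a cyclic group. The providers are the pairs in $U\times\Sigma$, each of capacity $c$. For each $z\in\Sigma$, create a class of $\alpha cn$ patients who \emph{read} provider $(v,x)$ as $(v,x+z)$. Then $N=\alpha C$. Put $p=1/\alpha$, so that $H_pC=\Lambda$ by \eqref{eq:id}.

Patients draw their preferences independently. With probability $p$, a patient is active and draws a uniform $v\in U$. She values the providers $(v,\cdot)$ at $H_p$ and all other options at zero, and ranks exit directly after those providers. Otherwise she is passive and draws a copy of $Z$. She values every option at $u_p$, and ranks above exit exactly the providers that she reads as members of $Z$. We analyze this market first and adjust its noise level and ties at the end.

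\textbf{Benchmark.} Let $Y_{vz}$ count the active patients of class $z$ with vertex $v$. It is binomial with mean $c$, so $\E\min\{Y_{vz},c\}\ge c-\sqrt c\ge(1-\rho)c$. Assigning these patients to provider $(v,z)$ shows that the expected optimal gain is at least $(1-\rho)\Lambda$. It is at most $H_pC=\Lambda$.

\textbf{Satisfiable case.} Given a satisfying labeling $\ell$, offer class $z$ the providers $(v,\ell(v)-z)$ for all $v\in U$. Different classes receive disjoint sets. By Lemma~\ref{lem:gap}, passive patients take at most $\rho N$ slots in expectation. Provider $(v,\ell(v)-z)$ serves at least $\min\{Y_{vz},c\}$ active patients, less the number of passive patients it serves. The expected gain is at least $H_p((1-\rho)C-\rho N)$, so the regret is at most $(1+\alpha)\rho\Lambda$.

\textbf{Unsatisfiable case.} Fix any menu. Let $A_i$ be the set of offered providers that are free when $i$ responds, as she reads them. It is independent of her own preferences. She gains $H_p$ with probability $p\,\E\beta(A_i)$, and otherwise gains nothing. By Lemma~\ref{lem:gap}, she takes a slot with probability
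\[
\E\big[p\beta(A_i)+(1-p)\zeta(A_i)\big]\ge\E\beta(A_i)-2\rho .
\]
There are only $C$ slots, so $\sum_i\E\beta(A_i)\le C+2\rho N$. The expected gain is at most $pH_p(C+2\rho N)=(p+2\rho)\Lambda$, and the regret is at least $(1-p-3\rho)\Lambda$.

\textbf{Noise and ties.} The exit mean is $(1-p)u_p$, and each provider mean is $(1-p)u_p+pH_p/n$. All deviations are at most $\eps(1+2/n)$. Dividing the utilities by $1+2/n$ restores noise level $\eps$ and changes each regret by at most $\rho\Lambda$. Finally, apply Lemma~\ref{lem:ties} with a constant $\gamma$ such that $2\gamma N\le\rho\Lambda$. This keeps patients independent and their distributions explicit. The two regret bounds become $(2+\alpha)\rho\Lambda\le\eta\Lambda$ and $(1-p-5\rho)\Lambda\ge(1-1/\alpha-\eta)\Lambda$.
\end{proof}

\end{document}
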